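\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\subjclass{47J07 49J53 58C15}

\title[Perturbation stability from one geometric series]
{Perturbation Stability of Metric Regularity from One Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cibulka and Roubal proved that metric regularity on a fixed set survives
single-valued and set-valued additive perturbations, even when the target
space is incomplete. Their proofs combine Ekeland's variational principle
with two families of Ioffe-type criteria. We derive all four of their
perturbation theorems, with the same sets and constants, from one half-page
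induction of Lyusternik--Graves type. Each theorem then reduces to checking
a few inclusions. No variational principle, fixed point theorem, auxiliary
metric, or distance to a graph is used. In the theorem on mappings with
complete graphs, one of the two graphs need only be closed.
\end{abstract}

\keywords{metric regularity, Milyutin regularity, Lyusternik--Graves theorem,
perturbation stability}

\maketitle

\section{Introduction}\label{scIntro}

A basic principle of variational analysis says that if $F:X\tto Y$ is
metrically regular with a constant $\kappa$ and $G:X\tto Y$ is Lipschitz with
a constant $\ell<1/\kappa$, then $F+G$ is metrically regular with the
constant $\kappa/(1-\kappa\ell)$; see the monographs \cite{DR,Ioffe}. The
delicate points are the size of the set on which the conclusion holds and the
amount of completeness required. R.~Cibulka and T.~Roubal \cite{CR} obtained
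quantitative statements in two settings:
\begin{itemize}
\item[$(S_1)$] the graphs of $F$ and $G$ are locally complete
\cite[Theorem 3.1]{CR};
\item[$(S_2)$] the space $X$ is complete and the sum $F+G$ has a closed graph
\cite[Theorems 3.8, 3.9, and 3.10]{CR}.
\end{itemize}
We give one short proof of these four theorems. To make the comparison
concrete, we first describe the existing routes to such results.

\smallskip
\paragraph*{\bf (A) Slopes.}
Several earlier versions \cite{ACN,NT,NTT} were obtained from Ekeland's
principle through estimates of slopes. A lower semi-continuous envelope
typically enters, because the residual $u\mapsto\dist(y,(F+G)(u))$ need not
be lower semi-continuous.

\smallskip
\paragraph*{\bf (B) Ioffe-type criteria.}
The proofs in \cite{CR} dispense with slopes and envelopes. They are the
simplest proofs of the four theorems that we know of. In $(S_1)$, Ekeland's
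principle gives a criterion for single-valued mappings. This is transferred
to set-valued mappings and then verified for an epigraphical multifunction on
$X\times Y$, using two weighted metrics. In $(S_2)$, the principle is applied
to the distance to the graph in a third metric, and the resulting criterion
is verified once for single-valued and once for set-valued perturbations.
Cibulka \cite{C} later treated both settings together by means of an
approximate Ekeland principle, a criterion for almost regularity, and a
theorem which upgrades almost regularity to regularity.

\smallskip
\paragraph*{\bf (C) Fixed points and coincidence points.}
A solution of $y\in F(u)+G(u)$ is a coincidence point of $y-F$ and $G$, and a
fixed point of $u\mapsto F^{-1}(y-G(u))$. One can therefore prove an
existence theorem for such points and verify its assumptions; see
\cite{AAGDO,DF}, and \cite{DTT} for a recent directional treatment of
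Milyutin regularity under single-valued perturbations. The usual theorems of
this kind do not apply directly to \cite[Theorem 3.10]{CR}. There neither
summand is assumed to have a closed graph, and no room is reserved for the
selected values of $G$ to drift.

\smallskip
\paragraph*{\bf (D) Direct iteration.}
This is the method of Lyusternik and Graves \cite{Graves}, carried over to
metric spaces by Milyutin \cite{DMO}. It is described in \cite{CR} as giving
the longest proofs. We show that for the theorems in question it gives much
shorter ones.

\medskip
The reason is the following. Let $w\in G(u)$, and let $y-w$ be at a distance
less than $s$ from $F(u)$. Regularity of $F$ lets us move $u$ by less than
$\kappa s$ so that $y-w$ becomes a value of $F$. The Aubin property of $G$
lets $w$ follow by less than $\kappa\ell s$, and this is the new error. The
proofs in \cite{CR} contain this step and convert it into a descent
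inequality, as their criteria require. But the step already multiplies the
error bound by a fixed factor less than one, so the conversion, the criteria,
and the variational principle can all be omitted.

Two choices keep the iteration short. First, we center it at the pair $(x,y)$
being tested and prescribe the error bounds $(\kappa\ell)^nt$ in advance.
Then no reference point, intermediate constant, or case of finite termination
appears. Second, we let the two settings differ only in how the new value of
$F+G$ is split into summands. In $(S_1)$ we keep the splitting produced by
the step, and both summands converge. In $(S_2)$ we split the value afresh,
and only the sum has to converge.

The ingredients are not new. The step and the confinement of the iterates to
nested balls are classical \cite{Graves,DMO}. The $(S_1)$ case of
Proposition~\ref{propMain} is in substance the coincidence point argument of
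\cite{AAGDO,DF}. Splitting at a varying point is used in the proof of
\cite[Theorem 3.10]{CR}. Asking for regularity only where the iterates can go
is in the spirit of Ioffe's orbital regularity \cite{Ioffe}. Our contribution
is to arrange these ideas into one pointwise statement which gives the four
theorems with no loss in any radius or constant. The proofs below use no
result from the literature.

\medskip
Section~\ref{scGen} contains the definitions and the induction. The four
theorems are deduced in Section~\ref{scPS}, and Section~\ref{scCR} comments
on their assumptions.

\medskip
\paragraph{\bf Notation and terminology.}
Throughout, $(X,d)$ is a metric space and $(Y,\varrho)$ is a linear metric
space whose metric is translation-invariant. We write $|y|:=\varrho(y,0)$, so
that
\[
\varrho(y,v)=|y-v|,\qquad |-y|=|y|,\qquad |y+v|\le |y|+|v|.
\]
Homogeneity of $|\cdot|$ is not assumed. Closedness and completeness in
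$X\times Y$ refer to the usual product metric. Open and closed balls in
either space are denoted by $B(x,r)$ and $B[x,r]$. A ball of infinite radius
is the whole space, and the distance to the empty set is $\infty$. The
projection of $W\subset X\times Y$ to $X$ is denoted by $W_X$.

For $F:X\tto Y$ we put $\gph F:=\{(x,y):y\in F(x)\}$ and
$F^{-1}(y):=\{x:y\in F(x)\}$. A mapping $G:X\tto Y$ has the \emph{Aubin
property on $U\times V$ with the constant $\ell$} if, whenever $u,u'\in U$
and $w\in G(u)\cap V$, some $w'\in G(u')$ satisfies
$|w'-w|\le\ell\,d(u,u')$.

We fix once and for all numbers $\kappa>0$ and $\ell>0$ with $\kappa\ell<1$,
put
\[
\theta:=\kappa\ell\qquad\text{and}\qquad K:=\frac{\kappa}{1-\theta},
\]
and let $\hat\kappa$ be any real number with $\hat\kappa\ge K$.

\section{A General Solvability Statement}\label{scGen}

\subsection{Regularity on a given set}
We use the notions of \cite[Definitions 2.1 and 2.4]{CR}.

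\begin{definition}
Let $F:X\tto Y$, $W\subset X\times Y$, $V\subset Y$,
$\gamma:X\to[0,\infty]$, and $k,\delta>0$. We call $F$
\begin{itemize}
\item \emph{regular on $W$ with the constant $k$} if
\[
\dist\big(x,F^{-1}(y)\big)\le k\dist\big(y,F(x)\big)
\quad\text{for all }(x,y)\in W;
\]
\item \emph{$V$-restrictedly regular on $W$ with the constant $k$} if the
same holds with $F(x)\cap V$ in place of $F(x)$ on the right-hand side;
\item \emph{$\gamma$-regular on $W$ with the constant $k$} if it is regular
with this constant on $\{(x,y)\in W: k\dist(y,F(x))<\gamma(x)\}$;
\item \emph{Milyutin regular on $W$ with the constants $\delta$ and $k$} if
it is regular with the constant $k$ on
\[
\big\{(x,y)\in W:\ \dist(y,F(x))<\delta\dist(x,X\setminus W_X)\big\}.
\]
\end{itemize}
\end{definition}

\subsection{One iteration for both settings}
The next statement concerns one right-hand side $y$ and one starting point
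$x$, at which the error is less than $t$.

\begin{proposition}\label{propMain}
Let $F,G:X\tto Y$, $(x,y)\in X\times Y$, $t\in(0,\infty)$, and $M\subset Y$.
Let $w_0\in G(x)\cap M$ satisfy $\dist(y-w_0,F(x))<t$. Put $H:=F+G$,
$D:=B[x,Kt]$, and
\[
R:=\big\{(u,y-w):\ w\in G(u)\cap M,\ \ d(u,x)+K\dist(y-w,F(u))<Kt\big\},
\]
so that $R\subset D\times(y-M)$. Suppose that $F$ is regular on $R$ with the
constant $\kappa$, that $G$ has the Aubin property on $D\times M$ with the
constant $\ell$, and that one of the following holds:
\begin{itemize}
\item[$(C_1)$] $M=B[w_0,\ell Kt]$, one of the sets
$\gph F\cap(D\times(y-M))$ and $\gph G\cap(D\times M)$ is complete, and the
other is closed;
\item[$(C_2)$] $X$ is complete, $\gph H$ is closed, and
\[
H(u)\cap B(y,t)\subset F(u)+\big(G(u)\cap M\big)\quad\text{for all }u\in D.
\]
\end{itemize}
Then $\dist(x,H^{-1}(y))\le Kt$.
\end{proposition}

\begin{proof}
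Starting from $x_0:=x$ and $w_0$, we construct points $x_n\in X$ and
$w_n\in G(x_n)\cap M$ such that
\begin{equation}\label{eqInv}
d(x_n,x)\le(1-\theta^n)Kt
\quad\text{and}\quad
\dist\big(y-w_n,F(x_n)\big)<\theta^nt.
\end{equation}
This holds for $n=0$. If it holds for $n$, then $(x_n,y-w_n)\in R$, so the
regularity of $F$ gives an $x_{n+1}$ with
\begin{equation}\label{eqStep}
y-w_n\in F(x_{n+1})
\quad\text{and}\quad
d(x_{n+1},x_n)<\kappa\theta^nt=(\theta^n-\theta^{n+1})Kt.
\end{equation}
Hence the first inequality in \eqref{eqInv} holds for $n+1$. As
$x_n,x_{n+1}\in D$, the Aubin property gives a $w'\in G(x_{n+1})$ with
$|w'-w_n|<\theta^{n+1}t$. Thus
\begin{equation}\label{eqValue}
v_{n+1}:=(y-w_n)+w'\in H(x_{n+1})
\quad\text{and}\quad
|v_{n+1}-y|<\theta^{n+1}t.
\end{equation}
So the second inequality in \eqref{eqInv} holds for $n+1$ with any
$w_{n+1}\in G(x_{n+1})\cap M$ such that $v_{n+1}-w_{n+1}\in F(x_{n+1})$.
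Under $(C_2)$, such a point exists by assumption. Under $(C_1)$, we take
$w_{n+1}:=w'$ at every step. This point lies in $M$ because
$|w_{n+1}-w_0|<(\theta+\dots+\theta^{n+1})t<\ell Kt$.

By \eqref{eqStep}, $(x_n)$ is a Cauchy sequence in $D$. Under $(C_2)$, it
converges to some $u\in D$, and $y\in H(u)$ by \eqref{eqValue} and the
closedness of $\gph H$. Under $(C_1)$, the sequence $(w_n)$ is Cauchy too.
The pairs $(x_{n+1},y-w_n)$ lie in the first of the two sets in $(C_1)$, and
the pairs $(x_n,w_n)$ lie in the second. Since one of the sets is complete,
$(x_n,w_n)$ converges to some $(u,w)$ with $u\in D$. Since both are closed,
$y-w\in F(u)$ and $w\in G(u)$. Again $y\in H(u)$.
\end{proof}

\section{Perturbation Stability}\label{scPS}

It remains to check, in each theorem, that the sets $D$, $M$, and $R$ of
Proposition~\ref{propMain} lie where the assumptions are made.

\subsection{Summands with complete graphs}
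The following statement contains \cite[Theorem 3.1]{CR}, where both sets in
\eqref{eqSets} are required to be complete.

\begin{theorem}\label{thmS1}
Let $F,G:X\tto Y$, $(\bar x,\bar z,\bar w)\in X\times Y\times Y$,
$a,b,r\in(0,\infty)$, and $c\in[0,\infty]$. Put $H:=F+G$,
$\alpha:=a+\hat\kappa(b+r)$, $\beta:=c+\alpha\ell$, and $\delta:=\beta+b+r$.
Suppose that one of the sets
\begin{equation}\label{eqSets}
\gph F\cap\big(B[\bar x,\alpha]\times B[\bar z,\delta]\big),\qquad
\gph G\cap\big(B[\bar x,\alpha]\times B[\bar w,\beta]\big)
\end{equation}
is complete, that the other is closed, and that
\begin{itemize}
\item[(i)] $F$ is $B[\bar z,\delta]$-restrictedly regular on
$B(\bar x,\alpha)\times B(\bar z,\delta)$ with the constant $\kappa$;
\item[(ii)] $G$ has the Aubin property on
$B(\bar x,\alpha)\times B(\bar w,\beta)$ with the constant $\ell$;
\item[(iii)] $H(u)\cap B[\bar z+\bar w,b+r]\subset
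F(u)+\big(G(u)\cap B(\bar w,a\ell+c)\big)$ for all $u\in B(\bar x,a)$.
\end{itemize}
If $\bar q\in Y$ and $|\bar q-\bar w|\le\min\{b,r\}$, then $H$ is
$B[\bar z+\bar q,r]$-restrictedly regular on
$B(\bar x,a)\times B(\bar z+\bar q,b)$ with the constant $\hat\kappa$.
\end{theorem}

\begin{proof}
Take $x\in B(\bar x,a)$, $y\in B(\bar z+\bar q,b)$,
$v\in H(x)\cap B[\bar z+\bar q,r]$, and any $t$ with $|y-v|<t<b+r$. Both $y$
and $v$ lie in $B[\bar z+\bar w,b+r]$. By (iii), $v-w_0\in F(x)$ for some
$w_0\in G(x)\cap B(\bar w,a\ell+c)$. Put $M:=B[w_0,\ell Kt]$. As
$Kt<\hat\kappa(b+r)$, the triangle inequality gives, in turn,
\begin{equation}\label{eqIncl}
D\subset B(\bar x,\alpha),\qquad M\subset B(\bar w,\beta),\qquad
\{y,v\}-M\subset B(\bar z,\delta).
\end{equation}
Let $F_0(u):=F(u)\cap B[\bar z,\delta]$ for $u\in X$. Then
$v-w_0\in F_0(x)$, so $\dist(y-w_0,F_0(x))<t$. Since $F_0^{-1}=F^{-1}$ on
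$B(\bar z,\delta)$, assumption (i) says that $F_0$ is regular with the
constant $\kappa$ on $B(\bar x,\alpha)\times B(\bar z,\delta)$, which
contains $D\times(y-M)$. By \eqref{eqIncl}, the Aubin property on $D\times M$
follows from (ii), and $(C_1)$ follows from the assumption on \eqref{eqSets},
because $D$, $M$, and $y-M$ are closed. Proposition~\ref{propMain} applies to
$F_0$ and $G$, and since $\gph(F_0+G)\subset\gph H$, we get
$\dist(x,H^{-1}(y))\le Kt$. Let $t\downarrow|y-v|$ and take the infimum over
$v$.
\end{proof}

\subsection{A complete domain and a sum with a closed graph}
We begin with single-valued perturbations, that is, with
\cite[Theorem 3.8]{CR}.

\begin{theorem}\label{thmGamma}
Let $X$ be complete, let $F:X\tto Y$ have a closed graph, and let $g:X\to Y$
be continuous. Let $\Omega\subset X\times Y$ and $\gamma:X\to[0,\infty]$ be
such that
\[
|g(x)-g(u)|\le\ell\,d(x,u)\quad\text{and}\quad
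\gamma(x)\le\gamma(u)+d(x,u)\quad\text{for all }x,u\in\Omega_X.
\]
If $F$ is $\gamma$-regular on $\Omega$ with the constant $\kappa$, then
$H:=F+g$ is $\gamma$-regular with the constant $\hat\kappa$ on
\[
W:=\big\{(x,y):\ B(x,\gamma(x))\times B(y-g(x),\ell\gamma(x))
\subset\Omega\big\}.
\]
\end{theorem}

\begin{proof}
Take $(x,y)\in W$ with $\hat\kappa\dist(y,H(x))<\gamma(x)$, and any
$t>\dist(y,H(x))$ with $Kt<\gamma(x)$. Put $G:=g$, $M:=Y$, and $w_0:=g(x)$.
The graph of $H$ is closed because $g$ is continuous, so $(C_2)$ holds. We
have $D\subset B(x,\gamma(x))\subset\Omega_X$, which gives the Aubin property
on $D\times Y$. Let $(u,y-g(u))\in R$. This pair lies in $\Omega$, since
$u\in D$ and $|g(u)-g(x)|\le\ell Kt<\ell\gamma(x)$. Moreover, as
$\kappa\le K$,
\[
\kappa\dist\big(y-g(u),F(u)\big)<Kt-d(u,x)<\gamma(x)-d(u,x)\le\gamma(u).
\]
Hence $F$ is regular on $R$ with the constant $\kappa$, and
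Proposition~\ref{propMain} gives $\dist(x,H^{-1}(y))\le Kt$. Let
$t\downarrow\dist(y,H(x))$.
\end{proof}

The stability of Milyutin regularity \cite[Theorem 3.9]{CR} is a special
case, with the same choice of $\gamma$ as in \cite{CR}.

\begin{theorem}\label{thmMil}
Let $X$ be complete, let $U\subset X$ and $V\subset Y$ be non-empty open
sets, and let $r,\varepsilon>0$. Let $F:X\tto Y$ have a closed graph and be
Milyutin regular on $U\times V$ with the constants $r$ and $\kappa$. Let
$g:X\to Y$ be continuous on $X$ and Lipschitz on $U$ with the constant
$\ell$. Put $\sigma:=\min\{\kappa r,\varepsilon,1\}$. Then $H:=F+g$ is
Milyutin regular with the constants $\sigma/\hat\kappa$ and $\hat\kappa$ on
\[
W_\varepsilon:=\big\{(x,y)\in U\times Y:\
B\big(y-g(x),\varepsilon\ell\dist(x,X\setminus U)\big)\subset V\big\}.
\]
\end{theorem}

\begin{proof}
Put $\Omega:=U\times V$ and $\gamma:=\sigma\dist(\cdot,X\setminus U)$. As
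$\sigma\le\min\{\kappa r,1\}$, the assumptions of Theorem~\ref{thmGamma}
hold. As $\sigma\le\min\{\varepsilon,1\}$, the set $W$ of that theorem
contains $W_\varepsilon$. Finally, $(W_\varepsilon)_X\subset U$, so the
inequality
$\dist(y,H(x))<(\sigma/\hat\kappa)\dist(x,X\setminus(W_\varepsilon)_X)$
implies $\hat\kappa\dist(y,H(x))<\gamma(x)$.
\end{proof}

We finish with set-valued perturbations, that is, with
\cite[Theorem 3.10]{CR}.

\begin{theorem}\label{thmS2}
Let $X$ be complete and let $F,G:X\tto Y$ be such that $H:=F+G$ has a closed
graph. Let $(\bar x,\bar z,\bar w)\in X\times Y\times Y$,
$\delta\in(0,\infty)$, and $\mu,r\in(0,\infty]$, and put
$\alpha:=\delta+\hat\kappa r$. Suppose that
\begin{itemize}
\item[(i)] $F$ is regular with the constant $\kappa$ on the set of all
$(u,p)\in B(\bar x,\alpha)\times B(\bar z,\mu+\delta)$ such that
$\dist\big(p,F(u)\cap B(\bar z,\mu+\delta+r)\big)<r$;
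\item[(ii)] $G$ has the Aubin property on
$B(\bar x,\alpha)\times B(\bar w,\mu)$ with the constant $\ell$;
\item[(iii)] $H(u)\cap B(\bar z+\bar w,\delta+r)\subset
F(u)+\big(G(u)\cap B(\bar w,\mu)\big)$ for all $u\in B(\bar x,\alpha)$.
\end{itemize}
Then $H$ is regular with the constant $\hat\kappa$ on the set of all
$(x,y)\in B(\bar x,\delta)\times B(\bar z+\bar w,\delta)$ such that
$\dist(y,H(x))<r$.
\end{theorem}

\begin{proof}
Take such a pair $(x,y)$ and any $t$ with $\dist(y,H(x))<t<r$. Put
$M:=B(\bar w,\mu)$. Then $D\subset B(\bar x,\alpha)$ and
$B(y,t)\subset B(\bar z+\bar w,\delta+r)$. So (ii) gives the Aubin property
on $D\times M$, and (iii) gives $(C_2)$. Applied to a point of
$H(x)\cap B(y,t)$, assumption (iii) also gives a $w_0\in G(x)\cap M$ with
$\dist(y-w_0,F(x))<t$.

Let $(u,p)\in R$. Then $u\in D$, $p\in y-M\subset B(\bar z,\mu+\delta)$, and
$|p-z|<t<r$ for some $z\in F(u)$. This $z$ lies in $B(\bar z,\mu+\delta+r)$,
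so $(u,p)$ belongs to the set in (i). Proposition~\ref{propMain} gives
$\dist(x,H^{-1}(y))\le Kt$. Let $t\downarrow\dist(y,H(x))$.
\end{proof}

\section{Concluding remarks}\label{scCR}

\paragraph*{\bf 1.}
The corollaries in \cite[Section 3]{CR}, including the global statements and
those under a diameter condition or sum-stability, rely on Ekeland's
principle only through the theorems proved above. Hence they too follow from
Proposition~\ref{propMain}.

\smallskip
\paragraph*{\bf 2.}
The last remark of \cite{CR} observes that the coincidence point approach
needs one complete and one closed graph, whereas \cite[Theorem 3.1]{CR}
assumes two complete ones. Theorem~\ref{thmS1} removes this difference.

\smallskip
\paragraph*{\bf 3.}
The statements in \cite{CR} also assume that $\hat\kappa>K$, that
$\bar z\in F(\bar x)$ and $\bar w\in G(\bar x)$, and that certain sets are
non-empty. We did not need this. Nor did we multiply by scalars in $Y$, which
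may therefore be any abelian group with an invariant metric. The constant $K$
cannot be lowered: for $X=Y=\mathbb R$, $F(u)=u/\kappa$, and $G(u)=-\ell u$,
the sum is $u\mapsto u/K$.

\smallskip
\paragraph*{\bf 4.}
Our argument depends on the error bound decreasing by a fixed factor at each
step. The criteria of \cite[Section 2]{CR} require only some strict decrease,
which is all that infinitesimal assumptions usually provide. They remain
useful there, although the perturbation theorems do not need them.

\end{document}
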